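# Submodular Streaming from a Single Invariant: Tight Approximation, Linear Memory and Low Adaptivity without Guessing the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemi, Mitrovic, Zadimoghaddam, Lattanzi and Karbasi showed that one pass and $O(k/\varepsilon)$ stored elements suffice for a $(1/2-\varepsilon)$-approximation to monotone submodular maximization under a cardinality constraint $k$. We give a simpler proof. After a small change to the rule for discarding thresholds, one chain of inequalities yields feasibility, the approximation factor and the memory bound. The proof neither guesses the optimum nor treats full and unfilled solutions separately.

The same chain handles their buffered theorem, where one union bound replaces the step-by-step concentration analysis. It also handles their multi-source theorem and saves a factor of $1/\varepsilon$ in communication. Finally, we recover the guarantees of their two original single-source algorithms.

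## 1 Introduction

Selecting a small summary of a large data set is often modeled as submodular maximization. For $f:2^V\to\mathbb R_{\ge0}$, write $f(e\mid S)=f(S\cup\{e\})-f(S)$ for the *gain* of $e$. The function is **monotone** if all gains are non-negative. It is **submodular** if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. Given such a function and an integer $k\ge1$, we want to approximate

$$\mathrm{OPT}=f(S^*)=\max_{S\subseteq V,\ |S|\le k}f(S).$$

The $N$ elements of $V$ arrive in an arbitrary order. Memory is measured in stored elements, and $f$ may be queried only on sets of size at most $k$.

The main theorem of Kazemi et al. [9, Theorem 1] states that their one-pass algorithm Sieve-Streaming++ has ratio $1/2-\varepsilon$, memory $O(k/\varepsilon)$, and $O(\log(k)/\varepsilon)$ queries per element. Their proof locates a threshold near $\mathrm{OPT}/(2k)$ and distinguishes whether its solution fills up. A separate count over two ranges of thresholds then bounds the memory. Can one argument do all of this work? We show that it can, if the threshold in the analysis is chosen from the value of the *output*.

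The longest proof in [9] concerns adaptivity, the number of sequential rounds of parallel queries [3]. For a buffer of size $B\le N$ and a constant $\varepsilon<1/3$, their Theorem 2 gives ratio $1/2-3\varepsilon/2$, memory $O(B+k/\varepsilon)$, and $O\big(\frac{N\log B\log k}{B\varepsilon}\big)$ expected rounds. Their Theorem 3 bounds the communication needed when there are several streams. We obtain both from the same invariant and one short probabilistic lemma.

## 2 Related Work

Badanidiyuru et al. [1] introduced the streaming sieve, which keeps one solution for each threshold in a geometric grid. Kazemi et al. [9] pruned the grid using the best value found, and observed that the solution sizes then have geometrically decreasing bounds. We use all of these ideas. The factor $1/2$ is optimal for small-memory algorithms [6, 12]. Hajiaghayi, Mittal and Monemizadeh [7] recently reached $1/2-\varepsilon$ for a knapsack constraint with $O_\varepsilon(k)$ memory, where the hidden constant comes from Ramsey's theorem.

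Comparing gains with $f(A)/k$, for the algorithm's own set $A$, is also an existing idea. It appears in Buchbinder, Feldman and Schwartz [4], Kuhnle [10], and Li et al. [11]. The last two derive a bound of about $2f(A)$ on $\mathrm{OPT}$ for a set $A$ that may be infeasible, and restoring feasibility costs another constant factor. We apply this comparison across the grid, with $A$ the best feasible set seen.

Adding a prefix of a random ordering goes back to Karp, Upfal and Wigderson [8], and to Balkanski, Rubinstein and Singer [2] for submodular objectives. The procedure closest to ours is ThresholdSeq of Chen, Dey and Kuhnle [5]. It already needs only logarithmically many rounds per threshold, so that improvement over [9] is not ours. Both [5] and [9] use the fact that a random candidate is rarely poor until many candidates are poor, through comparisons with independent trials and tail bounds. We use the same fact in a direct count.

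**Contributions.**

- We prove the main guarantee of [9] from one invariant, with ratio $1/(2+\varepsilon)$ and at most $k(2+1/\varepsilon)+1$ stored elements (Theorem 1).
- We prove the buffered guarantee without a schedule of block sizes, a coupling, or a Chernoff bound (Theorem 2).
- We reduce the multi-source communication bound by a factor of $1/\varepsilon$ (Theorem 3).
- We apply the same arguments to the original single-source algorithms (Theorem 4). The first three theorems do not depend on this part.

## 3 Streaming Submodular Maximization

Fix $0<\varepsilon\le1$ and let $\Gamma=\{(1+\varepsilon)^i:i\in\mathbb Z\}$ be the set of thresholds. Logarithms inside $O(\cdot)$ are taken to be at least $1$. We use one standard consequence of monotonicity and submodularity: if $f(e\mid S)\le\theta$ for all $e\in V$, then

$$\mathrm{OPT}\le f(S\cup S^*)\le f(S)+\sum_{e\in S^*}f(e\mid S)\le f(S)+k\theta. \tag{1}$$

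### 3.1 The Record-Sieve Algorithm

The algorithm keeps a copy $A$ of the best set seen so far, called the *record*. A threshold $\tau$ is **live** if $f(A)<k\tau$, and only live thresholds keep their sets. A set that collects $k$ gains of at least $\tau$ raises the record to at least $k\tau$, and so retires its own threshold. For this reason the algorithm needs no cardinality test.

**Algorithm 1: Record-Sieve**

```
1  A ← ∅, and S_τ ← ∅ for all τ ∈ Γ      (empty sets are not stored)
2  for each arriving element e:
3      A ← the better of A and {e}
4      for each τ ∈ Γ with f(A)/k < τ ≤ f(A):
5          if f(e | S_τ) ≥ τ, add e to S_τ
6      A ← the best of A and the sets S_τ
7      discard every S_τ with τ ≤ f(A)/k
8  return A
```

**Theorem 1.** *Let $f$ be non-negative, monotone and submodular. In one pass, and querying only feasible sets, Record-Sieve*

1. *returns a feasible set $A$ with $f(A)\ge \mathrm{OPT}/(2+\varepsilon)\ge(1/2-\varepsilon)\,\mathrm{OPT}$;*
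2. *stores at most $k(2+1/\varepsilon)+1$ elements;*
3. *makes $O(\log(k)/\varepsilon)$ queries per element.*

*Proof.* The value $f(A)$ never decreases, so a live threshold has been live from the start. After each arrival is processed, every live $\tau$ satisfies

$$\boxed{\ \tau\,|S_\tau|\ \le\ f(S_\tau)\ \le\ f(A)\ <\ k\tau\ } \tag{2}$$

by Line 5, Line 6, and the definition of live, respectively. Hence $|S_\tau|<k$, and every set queried or built at the next arrival is feasible. While $f(A)=0$, all subsets of the elements seen have value zero and no $S_\tau$ is stored. We may therefore assume $f(A)>0$.

**Approximation guarantee.** Let $\tau$ be the smallest live threshold at the end, so that $k\tau\le(1+\varepsilon)f(A)$. Every $e\notin S_\tau$ had gain below $\tau$ when it arrived, since Line 4 skips a live $\tau$ only if $\tau>f(A)\ge f(\{e\})$. Gains only decrease, so (1) and (2) give

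$$\mathrm{OPT}\le f(S_\tau)+k\tau\le(2+\varepsilon)f(A).$$

**Memory complexity.** Let $\tau_0<\tau_1<\cdots$ be the live thresholds. By (2), $|S_{\tau_i}|\le f(A)/\tau_i<k(1+\varepsilon)^{-i}$, and these bounds sum to $k(1+1/\varepsilon)$. The record and the arriving element add at most $k+1$.

**Query complexity.** Cache $f(\varnothing)$ and the values of the stored sets. An arrival then costs one query in Line 3 and at most $\lceil\log_{1+\varepsilon}k\rceil$ queries in Line 5. ∎

### 3.2 The Batch-Record-Sieve Algorithm

We now read the stream in batches of $B$ elements, the last of which may be shorter. Starting work when the buffer is a constant fraction full, as in [9], only rescales $B$.

Invariant (2) constrains only the total value of $S_\tau$. We can therefore insert candidates in random order for as long as its first inequality stays true. Requiring candidates to start with gain at least $(1+\varepsilon)\tau$ leaves room for an occasional poor insertion.

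**Algorithm 2: Batch-Record-Sieve**

```
1  A ← ∅, and S_τ ← ∅ for all τ ∈ Γ
2  for each batch 𝓑:
3      A ← the best of A and the singletons of 𝓑
4      repeat                                          (one phase)
5          for each τ ∈ Γ with f(A)/k < τ ≤ f(A), in parallel:
6              R_τ ← {x ∈ 𝓑 : f(x | S_τ) ≥ (1+ε)τ}
7              add the elements of R_τ to S_τ in uniformly random
                 order, stopping before the first one that would
                 violate |S_τ| ≤ k or f(S_τ) ≥ τ|S_τ|
8          update A and discard sets as in Lines 6–7 of Algorithm 1
9      until every R_τ computed in this phase was empty
10 return A
```

A phase takes two adaptive rounds. The first performs Line 6. The second evaluates every feasible extension of $S_\tau$ by a prefix of the random order, which determines the outcome of Line 7.

**Theorem 2.** *Let $f$ be non-negative, monotone and submodular. Querying only feasible sets, Batch-Record-Sieve*

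1. *always returns a feasible set $A$ with $f(A)\ge(1/2-\varepsilon/2)\,\mathrm{OPT}$;*
2. *stores at most $B+k(2+1/\varepsilon)$ elements;*
3. *uses $O\big(\lceil N/B\rceil(\log B+\log\log k)/\varepsilon\big)$ adaptive rounds in expectation.*

*Proof.* **Approximation guarantee and memory complexity.** Lines 7 and 8 enforce (2) after every phase. Feasibility and the memory bound follow as in Theorem 1, with the batch in place of the arriving element.

When a batch is finished, each of its elements has gain below $(1+\varepsilon)\tau$ on $S_\tau$, for every live $\tau$. Apply (1) to the smallest live threshold at the end of the stream:

$$\mathrm{OPT}\le f(S_\tau)+(1+\varepsilon)k\tau\le\big(1+(1+\varepsilon)^2\big)f(A).$$

The ratio follows from $(1-\varepsilon)\big(1+(1+\varepsilon)^2\big)=2-\varepsilon^2-\varepsilon^3\le2$.

**Adaptive complexity.** We first show that a prefix with many poor elements usually indicates many poor candidates.

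**Lemma 1.** *Fix a set $S$ and numbers $\theta>0$ and $0<\eta\le1$. Let $x_1,\dots,x_r$ be a uniformly random ordering of a set $R$. Put*

$$D_i=\{x\in R: f(x\mid S\cup\{x_1,\dots,x_{i-1}\})<\theta\},$$

*and call $i$ a miss if $x_i\in D_i$. With probability at least $1/2$, the following holds for all $t\in\{1,\dots,r\}$: if at least $\eta t$ of the first $t$ indices are misses, then $|D_t|\ge\eta r/9$.*

*Proof.* Call a miss $i$ *early* if $|D_i|<\eta r/9$. The set $D_i$ is determined by $x_1,\dots,x_{i-1}$ and contains these elements. Conditioned on them, $i$ is a miss with probability

$$\frac{|D_i|-(i-1)}{r-(i-1)}\le\frac{|D_i|}{r},$$

so it is an early miss with probability at most $\eta/9$. By the chain rule, any $j$ prescribed indices are all early misses with probability at most $(\eta/9)^j$.

Suppose the statement fails at $t$, and let $j\ge\eta t$ be the number of misses up to $t$. Since $D_1\subseteq\dots\subseteq D_t$, all $j$ are early, and they lie among the first $\lfloor j/\eta\rfloor$ indices. As $\binom nj\le(3n/j)^j$, the probability of failure is at most

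$$\sum_{j\ge1}\binom{\lfloor j/\eta\rfloor}{j}\Big(\frac\eta9\Big)^j\le\sum_{j\ge1}3^{-j}=\frac12. \qquad\square$$

Fix a batch. At the start of each phase, define $R_\tau$ by Line 6 for every live $\tau$, and set $R_\tau=\varnothing$ for the others. By Line 3, only thresholds in the range of Line 5 have $R_\tau\ne\varnothing$.

Condition on the past and consider one such threshold. Apply Lemma 1 with $S=S_\tau$, $R=R_\tau$, $\theta=(1+\varepsilon)\tau$ and $\eta=\varepsilon/2$. If Line 7 adds all of $R$, or fills $S_\tau$ and so retires $\tau$, then the next $R_\tau$ is empty.

Otherwise it stops before some $x_t$, and the total gain of $x_1,\dots,x_t$ is below $\tau t$. If there are $j$ misses among them, then $(t-j)(1+\varepsilon)\tau<\tau t$, so $j>\varepsilon t/(1+\varepsilon)\ge\eta t$. The next $R_\tau$ is contained in $R\setminus D_t$.

Thus, with probability at least $1/2$, the phase removes at least an $\varepsilon/18$ fraction of $R_\tau$. Let $Z_s=\sum_\tau|R_\tau|$ after $s$ phases, and let $w=\lceil\log_{1+\varepsilon}k\rceil$. Since $Z_0\le Bw$, linearity of expectation gives

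$$\Pr[Z_s>0]\le\mathbb E[Z_s]\le Bw\,(1-\varepsilon/36)^s.$$

The expected number of phases is therefore $1+\sum_{s\ge0}\Pr[Z_s>0]=O(\log(Bw)/\varepsilon)$.

If $B>1/\varepsilon$, then $w=O(B\log k)$ and this is the claimed bound per batch. If $B\le1/\varepsilon$, there are at most $B+1=O(1/\varepsilon)$ phases, because Line 7 always accepts the first element of a nonempty $R_\tau$. ∎

## 4 Multi-Source Data Streams

Suppose each stream has its own machine and buffer. A batch is the union of the buffers, and $B$ bounds its size. A coordinator holds the sets $S_\tau$ in shared memory. As in [9], the communication cost is the number of elements sent to the coordinator.

Lines 3 and 6 of Algorithm 2 run locally, and the machines report only values and counts. A singleton record stays on its machine and is fetched only if it is the final output.

For Line 7, the coordinator draws the random order in stages. It extends the order to lengths $1,2,4,\dots$, truncated at $\min\{|R_\tau|,k-|S_\tau|\}$. Each stage evaluates all new prefixes in one round, and drawing stops at the first refusal. This leaves the distribution of the sets $S_\tau$ unchanged.

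**Theorem 3.** *Let $\Delta_0>0$ be the largest singleton value in the first batch, and let $C=\mathrm{OPT}/\Delta_0$. This implementation sends $O(k\log(C)/\varepsilon)$ elements in total and uses $O(\log B\log k/\varepsilon)$ expected rounds per batch.*

The corresponding communication bound in [9, Theorem 3] is $O(k\log(C)/\varepsilon^2)$.

*Proof.* The first element drawn is always accepted, and a later stage starts only if all earlier draws were accepted. So Line 7 sends at most twice as many elements as it inserts.

Every threshold used exceeds $\Delta_0/k$. A discarded set is never restarted, and $\tau|S_\tau|\le f(S_\tau)\le\mathrm{OPT}$ at all times. The total number of insertions is therefore at most

$$\sum_{\tau\in\Gamma,\ \tau>\Delta_0/k}\min\Big\{k,\frac{\mathrm{OPT}}\tau\Big\}\le k\lceil\log_{1+\varepsilon}C\rceil+k\Big(1+\frac1\varepsilon\Big).$$

A phase now takes $O(\log\min\{B,k\})$ rounds. Multiplying by the $O((\log B+\log\log k)/\varepsilon)$ expected phases gives the round bound. ∎

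## 5 Implications for the Original Algorithms

Theorems 1 and 2 of [9] are stated for particular algorithms, which differ slightly from ours. We now check that our arguments cover those algorithms too. We read the buffered pseudocode in the natural way: each threshold filters its own view of the buffer, thresholds run in parallel, empty samples are skipped, and a final partial buffer is processed.

**Theorem 4** (Theorems 1 and 2 of [9]). *Sieve-Streaming++ has ratio $1/2-\varepsilon$, memory $O(k/\varepsilon)$, and $O(\log(k)/\varepsilon)$ queries per element. For constant $\varepsilon<1/3$, Batch-Sieve-Streaming++ has ratio $1/2-3\varepsilon/2$, memory $O(B+k/\varepsilon)$, and $O\big(\frac{N\log B\log k}{B\varepsilon}\big)$ expected adaptive rounds.*

*Proof.* Assume $\mathrm{OPT}>0$. Both algorithms track the largest singleton value $\Delta$ and a number $\mathrm{LB}\le\mathrm{OPT}$. At each discard step, $\mathrm{LB}$ is at least the value of every stored set. They use the thresholds in the window

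$$\frac{\max\{\mathrm{LB},\Delta\}}{2k(1+\varepsilon)}\le\tau\le\Delta,$$

never discard a threshold above $\mathrm{OPT}/(2k)$, and return the best stored set. For a threshold that is never discarded, every processed element has gain below $\tau$ unless $|S_\tau|=k$. Here an unopened threshold holds the empty set.

They also maintain $f(S_\tau)\ge\alpha\tau|S_\tau|$. This is immediate with $\alpha=1$ for Sieve-Streaming++. For the buffered algorithm we verify it below with $\alpha=(1-\varepsilon)/(1+2\varepsilon)$.

**Approximation guarantee.** Let $M$ be the output value, and let $L=\max\{M/\alpha,\mathrm{OPT}/2\}$ play the role of the record. The smallest $\tau\in\Gamma$ with $k\tau>L$ is never discarded, and (2) becomes

$$\tau|S_\tau|\le f(S_\tau)/\alpha\le L<k\tau.$$

By (1), $\mathrm{OPT}\le M+(1+\varepsilon)L$. Hence

$$\frac M{\mathrm{OPT}}\ge\min\Big\{\frac{\alpha}{\alpha+1+\varepsilon},\ \frac{1-\varepsilon}2\Big\}.$$

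For the two values of $\alpha$, the first term is $\frac1{2+\varepsilon}\ge\frac12-\varepsilon$ and $\frac{1-\varepsilon}{2(1+\varepsilon+\varepsilon^2)}\ge\frac{1-3\varepsilon}2$, respectively.

**Memory and query complexity.** After a discard step, the bounds $|S_\tau|\le\mathrm{LB}/(\alpha\tau)$ sum to $O(k/\varepsilon)$ over the window. Until the next such step, the sets receive elements from only one arrival or batch. The window contains $O(\log(k)/\varepsilon)$ thresholds, which gives the query bound.

**The sampling schedule.** The buffered algorithm extends $S_\tau$ by calling Threshold-Sampling with capacity $k'=k-|S_\tau|$. Each iteration of this routine keeps the set $R$ of candidates with gain at least $\tau$, and reads a random ordering of $R$ in blocks. There are first $\lceil1/\varepsilon\rceil$ single elements, and then blocks of sizes $b_i=\lfloor\varepsilon(1+\varepsilon)^i\rfloor$ for $0\le i<\lceil\log_{1+\varepsilon}k'\rceil$.

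The iteration stops at the first block with average gain at most $(1-\varepsilon)\tau$. That block is kept unless it is one of the initial single elements. Exhausting $R$ or the capacity truncates the current block and finishes the call.

Let $n_i=\lceil1/\varepsilon\rceil+\sum_{l<i}b_l$ count the elements before block $i$. Either $b_i=0$ and $(1+\varepsilon)^i<1/\varepsilon$, or $b_i\ge\varepsilon(1+\varepsilon)^i/2$. Induction therefore gives

$$\tfrac12(1+\varepsilon)^i\le n_i\le\lceil1/\varepsilon\rceil+(1+\varepsilon)^i. \tag{3}$$

For a nonempty block, it follows that

$$b_i\le2\varepsilon n_i\qquad\text{and}\qquad n_{i+1}\le3(1+\varepsilon)b_i/\varepsilon\le4b_i/\varepsilon. \tag{4}$$

Only the last block kept in an iteration can have average gain at most $(1-\varepsilon)\tau$. The first inequality in (4) thus gives the stated $\alpha$.

**Adaptive complexity.** Suppose an iteration stops at an untruncated block of size $b$ and average gain at most $(1-\varepsilon)\tau$, ending at position $t$. With $\theta=\tau$, this block contains at least $\varepsilon b$ misses. We have $t\le4b/\varepsilon$, by (4) or directly for an initial single element. So Lemma 1 applies with $\eta=\varepsilon^2/4$, and the next filter removes $D_t$.

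Any other iteration finishes the call or passes all its blocks. Passing all blocks inserts at least $k'/2$ elements by (3), so doing this twice finishes the call.

Give an unfinished call the weight $(2-c)|R|$, where $c$ counts its iterations that passed all blocks, and give a finished call weight zero. Each iteration multiplies the expected weight by at most $1-\varepsilon^2/72$. Summing the weights over thresholds as in Theorem 2 gives $O(\log B+\log\log k)$ expected parallel iterations for constant $\varepsilon$. By (3), each takes $O(\log\min\{B,k\})$ rounds. Each of the $O(N/B)$ batches therefore needs $O(\log B\log k)$ expected rounds. ∎

## 6 Conclusion

A threshold above $f(A)/k$ cannot hold a full solution. The smallest such threshold certifies the approximation factor, and the solutions at all such thresholds fit in $O(k/\varepsilon)$ memory. Both facts are read off invariant (2). Using the invariant as the stopping rule for random insertions extends the proof to buffered and multi-source streams, at the cost of one union bound.
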